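\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ph}{\widehat p}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}

\title{Sharp size thresholds for the parametric bootstrap of graph functionals in Erd\H{o}s--R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit tests for the Erd\H{o}s--R\'enyi model are conveniently calibrated by resampling from the fitted model. Brune, Flossdorf and Jentsch proved that this bootstrap is consistent for asymptotically normal graph functionals that are dominated by a fixed finite family of connected graphs. We show that the dominating graphs may have up to $o(\min\{\sqrt n,n\sqrt{p(1-p)}\})$ vertices, provided that none of them, apart from the single edge, has an isolated edge. No condition on their coefficients or densities is needed, and no limit law is assumed. The order $\sqrt n$ cannot be improved. We also obtain a rate of convergence, a necessary and sufficient condition for consistency of the bootstrap variance, and a version for heterogeneous models. Finally, for fixed $p$ and connected dominating graphs, we show that the normal approximation has a sharp threshold at $\frac12\log n$ edges. Hence the bootstrap remains valid far beyond the range of the normal limit.
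\end{abstract}

\section{Introduction}

Observed networks are commonly compared with the Erd\H{o}s--R\'enyi model, in which all edges appear independently with the same probability. The comparison is made through a summary such as the degree variance or a subgraph count. Richer summaries can detect more kinds of structure, but their null distributions are harder to derive. The parametric bootstrap avoids this derivation by simulating graphs with the estimated edge probability. This raises the question of how complex a summary may be before the simulated distribution stops being a reliable substitute for the true one.

Tests based on particular statistics were developed by Gao and Lafferty (2017), Ouadah et al.\ (2020) and Gr\"ubel (2026). A general tool for such statistics is the orthogonal decomposition into centered subgraph counts of Janson (1994); see also Janson et al.\ (2000, Section 6.4). Kaur and R\"ollin (2021) studied centered counts of fixed graphs in dense heterogeneous models, and Banerjee (2018) proved asymptotic normality for centered cycles of slowly growing length. Network resampling has been analyzed for exchangeable and latent space models (Bhattacharyya and Bickel, 2015; Green and Shalizi, 2022; Levin and Levina, 2019) and for the Chung--Lu model (Shao and Le, 2024). The theory for counts in these four papers concerns subgraphs of fixed size. The work closest to ours is Brune et al.\ (2025). They prove bootstrap consistency when the variance of a graph functional is asymptotically carried by a fixed finite family of connected graphs, under a sparsity condition for each of these graphs. Their proof applies Janson's central limit theorem to both the original and the resampled graph.

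We compare the two distributions directly. This gives consistency for dominating graphs with up to $o(\sqrt n)$ vertices whenever $np(1-p)$ is bounded away from zero, and with up to $o(n\sqrt{p(1-p)})$ vertices otherwise (Theorem~\ref{th:main}). Non-normal limits are covered, and so is every $p$ for which the number of edges has diverging variance. The order $\sqrt n$ is optimal (Theorem~\ref{th:sharp}). We then determine how far the normal limit itself extends, and find the much smaller threshold of $\frac12\log n$ edges (Theorem~\ref{th:clt}). To our knowledge, both thresholds are new.

Section~\ref{sec:set} introduces the models and the notion of domination. Section~\ref{sec:boot} contains the bootstrap theory, Section~\ref{sec:test} applies it to testing, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Random Graphs and Their Functionals}\label{sec:set}

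\subsection{Settings}

Let $\mathcal E$ be the set of the $N=\binom n2$ pairs of vertices in $\{1,\dots,n\}$. For $P=(p_e)_{e\in\mathcal E}$, the heterogeneous model $\cG(n,P)$ has independent edge indicators $A_e$ with means $p_e$. Its mean connectivity is $N^{-1}\sum_ep_e$. The homogeneous model $\cG(n,p)$ has $p_e=p$ for all $e$, and we put $\sigma^2=p(1-p)$. Subscripts on $\E$ and $\Var$ indicate the model. All parameters may depend on $n$.

A \emph{statistic} is a non-constant real function $X=X_n$ of the graph. It is a \emph{graph functional} if it is invariant under relabeling of the vertices. We write $\cL_P$ for the law of $X-\E_PX$ under $\cG(n,P)$. For $r\in\{1,2\}$, the Wasserstein distance $W_r$ is the smallest $L^r$ distance between two random variables with the given laws.

\subsection{Orthogonal Decomposition}

A set $T\subseteq\mathcal E$ is regarded as a graph without isolated vertices. It has vertex set $V(T)$, $v(T)$ vertices and $|T|$ edges. For $P\in(0,1)^{\mathcal E}$, put
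\[
\sigma_e^2=p_e(1-p_e),\qquad \chi_e=\frac{A_e-p_e}{\sigma_e},\qquad \chi_T=\prod_{e\in T}\chi_e .
\]
The $\chi_T$ form an orthonormal basis under $\cG(n,P)$, so every statistic has a unique expansion
\begin{equation}\label{eq:exp}
X=\E_PX+\sum_{T\ne\emptyset}c(T)\chi_T .
\end{equation}
For a graph functional in the homogeneous model, $c(T)$ depends only on the isomorphism type of $T$. The sum of $\chi_T$ over all copies $T$ of a graph $H$ is proportional to the centered subgraph count of $H$.

\begin{definition}[Domination]
For a family $\mathcal H=\mathcal H_n$ of non-empty edge sets, and the expansion \eqref{eq:exp} in $\cG(n,p)$, let
\[
\rho(p)^2=\frac1{\Var_pX}\sum_{T\notin\mathcal H,\ T\neq\emptyset}c(T)^2 .
\]
We say that $X_n$ is \emph{dominated} by $\mathcal H_n$ at $p$ if $\rho(p)\to0$.
\end{definition}

\begin{definition}[Admissible graphs]
A non-empty graph is \emph{admissible} if it is a single edge or if each of its components has at least two edges. We write $\cA(k,m)$ for the family of admissible $T$ with $v(T)\le k$ and $|T|\le m$, and put $\cA(k)=\cA(k,k^2)$. Throughout, $k\ge2$ and $1\le m\le k^2$.
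\end{definition}

Every connected graph is admissible, and $\cA(k)$ places no restriction on the number of edges. For fixed graphs, the special role of isolated edges is known from the comparison of $\cG(n,p)$ with the model having a prescribed number of edges (Janson, 1994).

\section{Bootstrap Theory for Growing Families of Graphs}\label{sec:boot}

\subsection{Bootstrap Scheme}

We use the scheme of Brune et al.\ (2025).
\begin{enumerate}
\item[Step 1.] Compute $\ph=N^{-1}\sum_eA_e$ from the observed graph $G$.
\item[Step 2.] Given $G$, draw $G^*$ from $\cG(n,\ph)$ and compute $X^*=X(G^*)$.
\item[Step 3.] Estimate $\cL_p$ by the conditional law of $X^*-\E^*X^*$, which is $\cL_{\ph}$.
\end{enumerate}
Here $\E^*$ and $\Var^*$ are conditional on $G$. We disregard the Monte Carlo error in Step 3.

\subsection{Bootstrap Consistency}

The observed graph may be heterogeneous, so the following theorem applies under the null hypothesis and under the alternative.

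\begin{theorem}\label{th:main}
Let $G\sim\cG(n,P)$ have mean connectivity $p\in(0,1)$, and let $X_n$ be a statistic with $s^2=\Var_pX_n$. Suppose that
\begin{equation}\label{eq:k}
k=o\big(\min\{\sqrt n,\ n\sigma\}\big).
\end{equation}
\begin{itemize}
\item[(a)] If $X_n$ is dominated by $\cA(k)$ at $p$, then $W_1(\cL_{\ph},\cL_p)=o_P(s)$.
\item[(b)] Let $X_n$ be dominated by $\cA(k,m)$ at $p$, where $m=o(n\sigma)$, and let $\rho$ refer to this family. Then
\[
\frac{W_1(\cL_{\ph},\cL_p)}{s}=O_P\Big(\rho(p)+\frac k{\sqrt n}+\sqrt{\frac m{n\sigma}}\Big).
\]
\item[(c)] In the situation of (b), the following are equivalent:
\[
\text{(i) }\ \Var^*X_n^*/s^2\xrightarrow{P}1,\qquad
\text{(ii) }\ W_2(\cL_{\ph},\cL_p)=o_P(s),\qquad
\text{(iii) }\ \rho(\ph)\xrightarrow{P}0 .
\]
They hold if $\rho(p)=0$, and also if $X_n$ is a polynomial of bounded degree in the $A_e$.
\end{itemize}
\end{theorem}

If $(X_n-\E_pX_n)/s$ has a limit law with a continuous distribution function, then (a) gives uniform consistency of the bootstrap distribution function.

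The assumptions of Brune et al.\ (2025, Section 3.2) imply $n\sigma\to\infty$ and allow $k$ and $m$ to be constant. Their theorem therefore follows from Theorem~\ref{th:main} and the central limit theorem on which it is based. One point needs care. Their proof uses that the resampled functional is again dominated, which gives (iii). Part (c) shows that (iii) is exactly what is needed for the variance, while (a) shows that it is not needed for the distribution. Condition (iii) does not follow from domination at $p$ alone.

\begin{example}[Variance versus distribution]
Let $p=1/2$ and $X_n=N^{-1/2}\sum_e\chi_e+n^{-1/2}2^{N/2}\mathbf 1\{G\text{ is complete}\}$. The second term has $L^2$ norm $n^{-1/2}$, so $X_n$ is dominated by single edges. Under $\cG(n,q)$, this term has variance $n^{-1}(2q)^N(1-q^N)$, which diverges if $q=1/2+t/\sqrt N$ with $t>0$. Thus the bootstrap distribution is consistent, but the bootstrap variance is not.
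\end{example}

Theorem~\ref{th:main} rests on a finite sample inequality for arbitrary models $P\in(0,1)^{\mathcal E}$ and $Q\in[0,1]^{\mathcal E}$. Let $h_e=(q_e-p_e)/\sigma_e$ and
\[
\gamma=\sum_eh_e^2,\qquad \eta=\max_i\sum_{e\ni i}h_e^2,\qquad \kappa=\max_eh_e^2,\qquad \delta=\max_e\frac{|q_e-p_e|}{\sigma_e^2}.
\]
With $\psi_e=(A_e-q_e)/\sigma_e$, $\psi_S=\prod_{e\in S}\psi_e$ and $h^S=\prod_{e\in S}h_e$, we have
\begin{equation}\label{eq:shift}
\chi_T=\sum_{S\subseteq T}h^{T\setminus S}\psi_S ,
\end{equation}
and the $\psi_S$ are orthogonal under $\cG(n,Q)$. We couple $G\sim\cG(n,P)$ and $G'\sim\cG(n,Q)$ using independent uniform variables $\omega_e$. The edge $e$ belongs to $G$ if $\omega_e\le p_e$, and to $G'$ if $\omega_e\le q_e$.

\begin{proposition}[Stability]\label{pr:stab}
Let $F=\sum_{T\in\cA(k,m)}c(T)\chi_T$, and suppose that
\[
\varepsilon:=k^2\eta(1+\gamma)+mk^2\kappa+m\delta\le1/4 .
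\]
Then, for an absolute constant $C$,
\begin{align}
\E\big(F(G')-\E_QF-F(G)\big)^2&\le C\varepsilon\Var_PF,\label{eq:stab}\\
\Big(\E_QF-\sum_ec(\{e\})h_e\Big)^2&\le C\varepsilon\Var_PF.\label{eq:mean}
\end{align}
If only connected graphs occur in $F$, then \eqref{eq:stab} holds with the factor $1+\gamma$ deleted from $\varepsilon$.
\end{proposition}

For connected graphs, the estimation error thus matters only vertex by vertex, and the total error $\gamma$ may diverge. Taking $m=k^2$ gives the following result for heterogeneous null models.

\begin{corollary}\label{co:her}
Suppose that the expansion of $X_n$ in $\cG(n,P)$ contains only connected graphs with at most $k$ vertices. Let $\widehat P$ be any estimator for which, with $Q=\widehat P$, we have $k^2\eta+k^4\kappa+k^2\delta\to0$ in probability. Then $W_2(\cL_{\widehat P},\cL_P)^2=o_P(\Var_PX_n)$.
\end{corollary}

For example, take a block model with $K$ known blocks of equal size and probabilities bounded away from $0$ and $1$. Estimate these probabilities by block averages. Hoeffding's inequality gives $\kappa=O_P(K^2\log(2K)/n^2)$, while $\eta\le n\kappa$ and $\delta=O(\sqrt\kappa)$. So Corollary~\ref{co:her} applies whenever $k^2K^2\log(2K)=o(n)$.

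\subsection{Sharpness}

The order $\sqrt n$ in \eqref{eq:k} is optimal, even for connected graphs in the dense model.

\begin{theorem}\label{th:sharp}
Let $G\sim\cG(n,1/2)$ and $a>0$. There are a constant $c>0$ and graph functionals $X_n$, dominated at $p=1/2$ by the connected graphs with at most $a\sqrt n$ vertices, such that
\[
\liminf_{n\to\infty}\prob\big(W_1(\cL_{\ph},\cL_p)\ge cs\big)>0 .
\]
After scaling by $s$, the bootstrap is also inconsistent in the bounded Lipschitz metric.
\end{theorem}

The other two restrictions cannot be dropped from part (c) either.

\begin{example}[Isolated edges and very sparse graphs]
Let $X_n$ be the sum of $\chi_T$ over all copies of $H$. Let $q=p+t\sigma/\sqrt N$ with $n\sigma\to\infty$, and recall that $\sqrt N(\ph-p)/\sigma$ is asymptotically standard normal in $\cG(n,p)$.

First, let $H$ be the disjoint union of a fixed non-empty graph $H'$ and an edge. By \eqref{eq:shift}, the coefficient of $\psi_S$ in $X_n$ is $1$ for copies of $H$, and $\binom{n-v(H')}2t/\sqrt N$ for copies of $H'$. Hence $\Var_qX_n/\Var_pX_n\ge1+t^2-o(1)$.

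Second, let $p\to0$ and let $H$ be a path with $m\sim an\sigma$ edges, $a>0$. Then
\[
\Var_qX_n/\Var_pX_n\ge\big(q(1-q)/\sigma^2\big)^m\to\ee^{\sqrt2at}.
\]
In both cases the bootstrap variance is inconsistent.
\end{example}

\subsection{The Range of the Normal Approximation}

Fix $\beta\in(0,1)$ and assume $n\sigma^2\ge n^\beta$. Let $\mathcal C(a)$ be the family of connected graphs $T$ with $1\le|T|\le a\log n$ such that
\begin{equation}\label{eq:dens}
n\,\sigma^{2|S|/(v(S)-1)}\ge n^\beta\qquad\text{for all non-empty }S\subseteq T .
\end{equation}
Trees always satisfy \eqref{eq:dens}. If $p$ is fixed, then \eqref{eq:dens} is automatic for large $n$, because $|S|/(v(S)-1)\le\sqrt{|S|}$.

\begin{theorem}\label{th:clt}
Let $G\sim\cG(n,p)$ with $n\sigma^2\ge n^\beta$, and let $s^2=\Var_pX_n$.
\begin{itemize}
\item[(a)] Let $a<1/2$. For every graph functional $X_n$ dominated by $\mathcal C(a)$,
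\[
\frac{X_n-\E X_n}{s}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{X_n^*-\E^*X_n^*}{s}\xrightarrow{d}\mathcal N(0,1)\ \text{ in probability}.
\]
\item[(b)] Let $a>1/2$. There are graph functionals $X_n$, whose expansions contain only stars with at most $a\log n$ edges, such that
\[
\frac{X_n-\E X_n}{s}\xrightarrow{d}\mathcal N(0,\tfrac12),\qquad
\frac{X_n^*-\E^*X_n^*}{\sqrt{\Var^*X_n^*}}\xrightarrow{d}\mathcal N(0,\tfrac12)\ \text{ in probability}.
\]
\end{itemize}
\end{theorem}

In (b), standard normal critical values are wrong even if the exact mean and variance are used, whereas the bootstrap reproduces the correct law.

\section{Goodness-of-fit Testing}\label{sec:test}

We test the hypothesis that $G\sim\cG(n,p)$ for some $p$ against heterogeneous alternatives. Since the null mean is unknown, let $\mu(q)=\E_qX_n$ and define
\[
\widehat X_n=X_n-\mu(\ph),\qquad \widehat X_n^*=X_n^*-\mu(\ph^*),
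\]
where $\ph^*$ is the edge density of $G^*$. The test rejects if $|\widehat X_n|$ exceeds the conditional $(1-\alpha)$ quantile of $|\widehat X_n^*|$.

\begin{corollary}\label{co:test}
Let $G\sim\cG(n,p)$, and let $X_n$ be a graph functional satisfying the assumptions of Theorem~\ref{th:main}(a). Then the bounded Lipschitz distance between the law of $\widehat X_n/s$ and the conditional law of $\widehat X_n^*/s$ tends to zero in probability. If every subsequential limit law of $\widehat X_n/s$ is continuous, the rejection probability tends to $\alpha\in(0,1)$.
\end{corollary}

Already for classical statistics, Theorem~\ref{th:main} covers new cases.

\begin{example}[Triangle count]
The expansion of the number of triangles contains only edges, two-stars and triangles, so $\rho(p)=0$ for $\cA(3,3)$. Its bootstrap distribution and variance are consistent whenever $n\sigma\to\infty$. This includes a constant average degree, where the limit is Poisson.
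\end{example}

\begin{example}[Degree variance]
By Brune et al.\ (2025, Section 4.1), the expansion of the degree variance contains edges, two-stars and pairs of disjoint edges. The last group contributes a fraction $O(1/n)$ of the variance, uniformly in $p$. So all parts of Theorem~\ref{th:main} apply whenever $n\sigma\to\infty$.
\end{example}

\section{Conclusion}\label{sec:concl}

For dense graphs, the parametric bootstrap is valid for admissible dominating graphs with $o(\sqrt n)$ vertices, while the normal approximation is guaranteed only for connected ones with fewer than $\frac12\log n$ edges, to first order. Both bounds are sharp. Some boundary questions remain. We have shown that the bound $n\sigma$ in \eqref{eq:k} is needed for the variance, but not that it is needed for the distribution. Theorem~\ref{th:clt} leaves the case $a=1/2$ open and does not cover average degrees of order $n^{o(1)}$.

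\section*{Appendix: Proofs}

\subsection*{Proof of Proposition~\ref{pr:stab}}

Measuring the bootstrap error by a coupling goes back to Bickel and Freedman (1981). The tree estimate in Step 2 is standard in cluster expansions.

Let $\mathcal B=\{T\in\cA(k,m):|T|\ge2\}$ and
\[
d(S)=\sum_{T\in\mathcal B,\ T\supsetneq S}c(T)h^{T\setminus S}.
\]
By \eqref{eq:shift},
\begin{equation}\label{eq:Fq}
\E_QF=\sum_ec(\{e\})h_e+d(\emptyset),\qquad
F-\E_QF=\sum_Tc(T)\psi_T+\sum_{S\ne\emptyset}d(S)\psi_S .
\end{equation}
The main task is to show that
\begin{equation}\label{eq:d}
\sum_Sd(S)^2\le C\varepsilon\sum_Tc(T)^2 .
\end{equation}

For $S\subsetneq T\in\mathcal B$, let $U=V(T)\setminus V(S)$. Let $f$ be the number of components of $T$ with all vertices in $U$, and put $j=|U|-f$. Choose a spanning tree in each of these $f$ components. Each such tree has at least two edges. Join all other vertices of $U$ to $V(S)$ by a breadth-first search in $T$ started from $V(S)$. Together, this gives a forest $R_0\subseteq T\setminus S$ with $j$ edges, all of which meet $U$. Put $R_1=T\setminus(S\cup R_0)$ and
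\[
\lambda(S,T)=k^{-|R_0|}m^{-|R_1|}.
\]

\emph{Step 1: for fixed $T$, we have $\sum_S\lambda(S,T)\le\ee^3$.}
Fix $U$, which determines $j$. The set $T\setminus S$ contains all edges of $T$ that meet $U$, and there are at least $j$ of them. Each further edge of $T\setminus S$ contributes a factor $1/m$. So the sets $S$ with this $U$ contribute at most $k^{-j}(1+1/m)^m\le\ee k^{-j}$. The sum over $U\subseteq V(T)$ factorizes over the components $J$ of $T$:
\[
\sum_Uk^{-j}\le\prod_J\Big[(1+1/k)^{v(J)}+k^{-(v(J)-1)}\Big]\le\prod_J(1+1/k)^{v(J)+1}\le\ee^2 .
\]

\emph{Step 2: for fixed $S$, we have $\sum_T(h^{T\setminus S})^2/\lambda(S,T)\le\ee^{8\varepsilon}-1$.}
Put $w_e=kh_e^2$. The summand equals $\prod_{e\in R_0}w_e\prod_{e\in R_1}mh_e^2$. The pair $(R_0,R_1)$ determines $T$ and differs from $(\emptyset,\emptyset)$, which has weight $1$. Given $R_0$, the edges of $R_1$ lie inside $V(S)\cup V(R_0)$, a set of at most $k$ vertices. Thus the sum over $R_1$ is at most $\exp(mk^2\kappa)$.

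Give each tree the weight $\prod w_e$, and let $x=k\eta\le1/4$. Let $\tau_i^{(d)}$ be the total weight of the trees rooted at $i$ with depth at most $d$, including the trivial tree. Then $\tau_i^{(0)}=1$, and by induction
\[
\tau_i^{(d+1)}\le\prod_{l\ne i}\big(1+w_{il}\tau_l^{(d)}\big)\le\ee^{2x}\le2 .
\]
A tree with at least two edges consists of a path with two edges and three trees rooted at the vertices of this path. So all such trees have total weight at most
\[
8\cdot\frac12\sum_i\Big(\sum_lw_{il}\Big)^2\le8xk\gamma=8k^2\eta\gamma .
\]
The forest $R_0$ consists of one rooted tree for each vertex of $S$ and a set of trees with at least two edges. The sum over $R_0$ is therefore at most $\exp(2k^2\eta+8k^2\eta\gamma)$. This proves Step 2.

By the Cauchy--Schwarz inequality and Step 2, $d(S)^2\le(\ee^{8\varepsilon}-1)\sum_T\lambda(S,T)c(T)^2$. Summing over $S$ and using Step 1 gives \eqref{eq:d}, and hence \eqref{eq:mean}. If $T$ is connected and $S\ne\emptyset$, then $f=0$, so the term $8k^2\eta\gamma$ does not arise.

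\emph{Step 3: the coupling.}
Evaluate $\chi_e$ at $G$ and $\psi_e$ at $G'$. The pairs $(\chi_e,\psi_e)$ are independent and centered, with
\[
\E\psi_e^2=\frac{q_e(1-q_e)}{\sigma_e^2}\le1+\delta,\qquad
\E\chi_e\psi_e=\frac{\min\{p_e,q_e\}-p_eq_e}{\sigma_e^2}\ge1-\delta .
\]
So the differences $\psi_T-\chi_T$ are orthogonal. For $|T|\le m$, we have $\E\psi_T^2\le2$ and
\begin{equation}\label{eq:couple}
\E(\psi_T-\chi_T)^2\le(1+\delta)^m+1-2(1-\delta)^m\le4m\delta .
\end{equation}
Now \eqref{eq:stab} follows from \eqref{eq:Fq}, \eqref{eq:d} and \eqref{eq:couple}. It uses $d(S)$ only for $S\neq\emptyset$, which proves the last assertion. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:main}}

We have $\E\ph=p$ and, by concavity, $\Var\ph\le\sigma^2/N$. Hence it suffices to argue with a deterministic $q$ in place of $\ph$, uniformly over
\[
\gamma=N(q-p)^2/\sigma^2\le\Gamma ,
\]
for each fixed $\Gamma$. This reduction to local parameters is classical; see Beran (1997). From now on, $(G,G')$ is the coupling of $\cG(n,p)$ and $\cG(n,q)$, and $\|Y\|_{(q)}^2=\E_qY^2$. Put $h=(q-p)/\sigma$ and $\sigma_q^2=q(1-q)$.

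Here $\eta=2\gamma/n$, $\kappa=\gamma/N$ and $\delta=\sqrt{\gamma/N}/\sigma\to0$. In particular, $q\in(0,1)$ and $\sigma_q\sim\sigma$. Since $m\le k^2=o(n)$,
\begin{equation}\label{eq:eps}
\varepsilon=O\big(k^2/n+m/(n\sigma)\big).
\end{equation}
The likelihood ratio $L$ of $\cG(n,q)$ to $\cG(n,p)$ satisfies $\E_pL^2=(1+h^2)^N\le\ee^\gamma$. Thus, for every $Y$,
\begin{equation}\label{eq:LR}
\E_q|Y|\le\ee^{\gamma/2}\|Y\|_{(p)} .
\end{equation}

\emph{Part (b).} Write $X-\E_pX=F+R$, where $F$ collects the terms in $\cA(k,m)$, so that $\|R\|_{(p)}=\rho(p)s$. By \eqref{eq:stab} and \eqref{eq:LR},
\begin{equation}\label{eq:L1}
\E\big|X(G')-\E_qX-X(G)+\E_pX\big|\le\sqrt{C\varepsilon}\,s+(1+2\ee^{\gamma/2})\rho(p)s .
\end{equation}
Together with \eqref{eq:eps}, this proves (b).

\emph{Part (a).} Let $\zeta=k/\min\{\sqrt n,n\sigma\}\to0$ and $m=\min\{k^2,\lceil\sqrt\zeta\,n\sigma\rceil\}$. Then $m=o(n\sigma)$. Write $X-\E_pX=F+F'+R$, where $F$ collects the terms in $\cA(k,m)$ and $F'$ those in $\cA(k)\setminus\cA(k,m)$. The parts $F$ and $R$ are handled as in \eqref{eq:L1}. It remains to show that $\E_q|F'|=o(s)$, where $q=p$ is included.

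We may assume $m\ge\sqrt\zeta\,n\sigma$, since otherwise $F'=0$. We have $\E_q|\chi_e|\le(2+\delta)\sigma\le3\sigma$. The Cauchy--Schwarz inequality gives
\[
\frac{(\E_q|F'|)^2}{s^2}\le\sum_{v(T)\le k,\ |T|>m}(9\sigma^2)^{|T|}\le n^k\sum_{j>m}\Big(\frac{13k^2\sigma^2}{j}\Big)^j\le n^k\sigma^m
\]
for large $n$, because $k^2\sigma^2/m\le\zeta^{3/2}\sigma$ and $\sigma\le1/2$. If $\sigma\le n^{-1/4}$, we use $m\ge k/\sqrt\zeta\ge8k$. If $\sigma>n^{-1/4}$, we use $m\ge\zeta n^{3/4}\ge kn^{1/4}$. In both cases $\sigma^m\le n^{-2k}$ for large $n$, which proves (a).

\emph{Part (c).} Let $F$ and $R$ be as in (b). Let $\Pi$ be the orthogonal projection in $L^2(\cG(n,q))$ onto the span of the $\psi_T$ with $T\in\cA(k,m)$. We first show that
\begin{equation}\label{eq:PiR}
\|\Pi R\|_{(q)}=O(\rho(p)s).
\end{equation}
The measure with density $L^2/\E_pL^2$ with respect to $\cG(n,p)$ is $\cG(n,q')$, where
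\[
q'=\frac{q^2}{p(1+h^2)},\qquad q'-q=\frac{(q-p)\sigma_q^2}{\sigma^2(1+h^2)} .
\]
Hence $N(q'-q)^2/\sigma_q^2\le2\Gamma$ for large $n$. Let $Y$ lie in the range of $\Pi$, with $\|Y\|_{(q)}=1$. Applying \eqref{eq:stab}, \eqref{eq:eps} and \eqref{eq:LR} to the pair $(q,q')$ gives $\Var_{q'}Y\le2$ and $|\E_{q'}Y|\le\ee^\Gamma$. Therefore
\[
|\E_qRY|=|\E_pRLY|\le\|R\|_{(p)}\,\ee^{\gamma/2}\|Y\|_{(q')}=O(\rho(p)s),
\]
which is \eqref{eq:PiR}.

By \eqref{eq:Fq} and \eqref{eq:d}, we also have $\|\Pi F-\sum_{T\in\cA(k,m)}c(T)\psi_T\|_{(q)}=o(s)$. Combining this with \eqref{eq:PiR} and \eqref{eq:couple} yields
\begin{equation}\label{eq:PiX}
\E\big((\Pi X)(G')-X(G)+\E_pX\big)^2=o(s^2).
\end{equation}
In particular,
\[
(1-\rho(q)^2)\Var_qX=\|\Pi X\|_{(q)}^2=(1+o(1))s^2 ,
\]
so (i) and (iii) are equivalent. If they hold, then $\|X-\E_qX-\Pi X\|_{(q)}=o(s)$, and \eqref{eq:PiX} gives (ii). Conversely, (ii) implies (i), as two standard deviations differ by at most the $W_2$ distance.

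If $\rho(p)=0$, then (ii) follows from \eqref{eq:stab}. Finally, let $X$ have bounded degree $D$, and let $c_R$ denote the coefficients of $R$. By \eqref{eq:shift} and the Cauchy--Schwarz inequality, the squared coefficient of $\psi_S$ in $R$ is at most $(1+h^2)^N\sum_{T\supseteq S}c_R(T)^2$. Hence
\[
\|R\|_{(q)}^2\le(1+\delta)^D\,\ee^\gamma\,2^D\|R\|_{(p)}^2=o(s^2),
\]
and (ii) again follows from \eqref{eq:stab}. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:sharp}}

Since $a$ is arbitrary, it suffices to put $\ell=\lfloor a\sqrt n\rfloor$ and to obtain domination by the family $\mathcal C$ of connected graphs with at most $3\ell$ vertices. We construct $X$ at random.

Let $b=n^{-1/2}$, and note that $\chi_e=\pm1$. Let $\xi_H$ be independent uniform signs, indexed by the isomorphism types $H$ of graphs on $\ell$ vertices. For a set $U$ of $\ell$ vertices, let $G[U]$ be the induced graph, and let $\partial U$ be the set of pairs with exactly one vertex in $U$. Define
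\[
y_U=\xi_{G[U]}\,|\mathrm{Aut}\,G[U]|^{1/2},\qquad w_U=\prod_{e\in\partial U}(1+b\chi_e)>0,\qquad X=\sum_{|U|=\ell}y_Uw_U .
\]
For every choice of signs, $X$ is a graph functional. Put $D=\sum_U\E_pw_U^2=\binom n\ell(1+b^2)^{\ell(n-\ell)}$. For any two graphs $G$ and $G'$,
\begin{equation}\label{eq:iso}
\E_\xi\big[y_U(G)y_{U'}(G')\big]=\#\{\text{isomorphisms from }G[U]\text{ to }G'[U']\}.
\end{equation}

\emph{Step 1: second moments.} Let $q=(1+t/\sqrt N)/2$, with $t$ in a bounded set. For an injection $\pi:U\to\{1,\dots,n\}$, let $I_\pi$ be the indicator that $A_e=A_{\pi e}$ for all pairs $e\subseteq U$. By \eqref{eq:iso}, the inequality $2ww'\le w^2+w'^2$ and the symmetry $(U,\pi)\mapsto(\pi U,\pi^{-1})$,
\[
\E_\xi\E_qX^2=\sum_{U,\pi}\E_q[I_\pi w_Uw_{\pi U}]\le\sum_{U,\pi}\E_q[I_\pi w_U^2].
\]
Under $\cG(n,q)$ tilted by $w_U^2$, the edges are independent, with probabilities in $[1/3,2/3]$ for large $n$.

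At most $(\ell n)^j$ injections move exactly $j\ge1$ vertices. Each of them moves at least $j(\ell-2)/2$ pairs $e\subseteq U$. The constraint $A_e=A_{\pi e}$ shares a variable with at most two other constraints, so a third of them can be chosen to be independent. Each holds with probability at most $2/3$. Hence the tilted expectation of $\sum_\pi I_\pi$ is at most
\[
1+\sum_{j\ge1}\big(\ell n(2/3)^{(\ell-2)/6}\big)^j=1+o(1).
\]
As $\E_qw_U^2=(1+b^2+2bt/\sqrt N)^{\ell(n-\ell)}$, we obtain
\begin{equation}\label{eq:second}
\E_\xi\E_qX^2\le(1+o(1))\,D\,\ee^{2\sqrt2at}.
\end{equation}

\emph{Step 2: domination.} Let $\widehat y_U(S)$ be the coefficient of $\chi_S$ in $y_U$, for a set $S$ of pairs in $U$. Applying \eqref{eq:iso} to independent graphs from $\cG(n,1/2)$ gives
\[
\E_\xi\big[\widehat y_U(S)\widehat y_{U'}(S')\big]=2^{-\binom\ell2}\,\#\{\text{bijections }\pi:U\to U'\text{ with }\pi S=S'\}.
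\]
This is non-negative, and at least $2^{-\binom\ell2}$ if $(U,S)=(U',S')$. The coefficients of $w_U$ are non-negative as well. So we may drop the terms with $U\ne U'$ from $\E_\xi c(T)^2$. We keep only those $T$ that consist of a connected spanning graph on $U$ and at most $2\ell$ edges of $\partial U$. This gives
\[
\E_\xi\sum_{T\in\mathcal C}c(T)^2\ge D\ \prob\big(\cG(\ell,\tfrac12)\text{ is connected}\big)\,
\prob\Big(\mathrm{Bin}\big(\ell(n-\ell),\tfrac{b^2}{1+b^2}\big)\le2\ell\Big)=(1-o(1))D .
\]
Let $Y=\E_pX^2-\sum_{T\in\mathcal C}c(T)^2\ge0$. By \eqref{eq:second} with $t=0$, we have $\E_\xi Y=o(D)$.

\emph{Step 3: non-degeneracy.} Let $\Lambda=\sum_Uw_U^2$, so that $\E_p\Lambda=D$. We have
\[
\frac{\E_p(1+b\chi_e)^4}{(1+b^2)^2}\le\ee^{4/n},\qquad |\partial U\cap\partial U'|\le n|U\cap U'|+\ell^2 .
\]
For independent uniform $\ell$-sets $U,U'$ and $z\ge0$, we have $\E(1+z)^{|U\cap U'|}\le(1+z\ell/n)^\ell$. Hence $\E_p\Lambda^2\le D^2\exp\{(3+\ee^4)a^2\}$.

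Given $G$, the variable $X$ is a weighted sum of independent signs. Its variance is at least $\Lambda$, because $w_U>0$. The inequalities of Khintchine and H\"older give
\[
\E_\xi\E_p|X|\ge\frac{\E_p\sqrt\Lambda}{\sqrt3}\ge\frac{(\E_p\Lambda)^{3/2}}{(3\E_p\Lambda^2)^{1/2}}\ge2c_1\sqrt D
\]
for some $c_1=c_1(a)>0$. By \eqref{eq:second} and the Paley--Zygmund inequality, $\E_p|X|\ge c_1\sqrt D$ holds with $\xi$-probability at least $\pi_0=c_1^2/2$.

\emph{Step 4: choice of the signs.} Fix $t_0$ with $8\ee^{-2\sqrt2at_0}/\pi_0\le c_1^2/32$, and let
\[
\Omega=\{-t_0-1\le\sqrt N(2\ph-1)\le-t_0\}.
\]
Then $\prob(\Omega)$ has a positive limit. By Markov's inequality, \eqref{eq:second} and Step 2, each of the bounds
\[
\E_pX^2\le8D/\pi_0,\qquad Y\le4\E_\xi Y/\pi_0,\qquad \E\big[\E_{\ph}X^2\mid\Omega\big]\le c_1^2D/32
\]
fails with $\xi$-probability at most $\pi_0/4$. So we can fix signs for which all three hold and $\E_p|X|\ge c_1\sqrt D$.

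Then $|\E_pX|\le\sqrt Y=o(\sqrt D)$, the standard deviation $s$ is of exact order $\sqrt D$, and $X$ is dominated by $\mathcal C$. For large $n$, the first absolute moment of $\cL_p$ is at least $3c_1\sqrt D/4$. With probability at least $\prob(\Omega)/2$, the first absolute moment of $\cL_{\ph}$ is at most $(\E_{\ph}X^2)^{1/2}\le c_1\sqrt D/4$. On this event, $W_1(\cL_{\ph},\cL_p)\ge c_1\sqrt D/2$. Since $\cL_p$ has second moment $s^2$, the function $\min\{|x|/s,M\}$ also separates the two laws if the constant $M$ is large. \hfill$\square$

\subsection*{Proof of Theorem~\ref{th:clt}}

We need a moment bound in the spirit of the global hypercontractive inequalities of Keevash et al.\ (2024) and Keller et al.\ (2023). The factor $r-1$ determines the threshold, so we include the proof.

\begin{lemma}\label{le:hyp}
Let $r=2+\theta$ with $0<\theta\le1$, and put $\nu=3\sigma^{-\theta}$. Let $f=\sum_{|T|\le m}f_T\chi_T$ have coefficients in a Euclidean space. Then, in $\cG(n,p)$,
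\[
\E|f|^r\le(r-1)^{mr/2}\sum_S\nu^{|S|}\Big(\sum_{T\supseteq S}|f_T|^2\Big)^{r/2}.
\]
\end{lemma}

\begin{proof}
The Hessian of $|x|^r$ has norm $r(r-1)|x|^\theta$. Also, $(|x|+|z|)^\theta\le|x|^\theta+|z|^\theta$ and $\E|\chi_e|^r\le\sigma^{-\theta}$. For fixed vectors $x$ and $y$, Taylor's formula and convexity therefore give
\[
\E|x+\chi_ey|^r\le|x|^r+\tfrac{r(r-1)}2|x|^\theta|y|^2+\nu|y|^r\le\big(|x|^2+(r-1)|y|^2\big)^{r/2}+\nu|y|^r .
\]
Write $f=x+\chi_ey$, where $x$ and $y$ do not involve $e$. Then $\E|f|^r\le\E|(x,\sqrt{r-1}\,y)|^r+\nu\E|y|^r$. Induction on the number of variables, for all Euclidean spaces simultaneously, yields
\[
\E|f|^r\le\sum_S\nu^{|S|}\Big(\sum_{T\supseteq S}(r-1)^{|T\setminus S|}|f_T|^2\Big)^{r/2}.\qedhere
\]
\end{proof}

In both parts of the theorem, the bootstrap statements follow from the other statements and Theorem~\ref{th:main}.

\medskip\noindent\emph{Part (a).} By domination, it suffices to consider $F=\sum_{T\in\mathcal C(a)}c(T)\chi_T$, where $\sum c(T)^2=1$ and $c$ is invariant under relabeling. Put $m=\lfloor a\log n\rfloor$ and $k=m+1$. Fix $r=2+\theta$ with $\theta\in(0,1]$ and $ar<1$. Let $E_u$ denote expectation over the edges at the vertex $u$, and let $\Delta_u=I-E_u$. Define the martingale differences and their tail sums
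\[
F_i=\sum_{\min V(T)=i}c(T)\chi_T=E_1\cdots E_{i-1}\Delta_iF,\qquad M_i=\sum_{l>i}F_l=E_1\cdots E_iF ,
\]
and put $s_i^2=\E F_i^2$.

\emph{Step 1: exploration.} Explore each connected $T$ as follows. The first current vertex is $\min V(T)$. At each step, reveal the unrevealed edges of $T$ at the current vertex. Then move to the smallest endpoint of a revealed edge that has not yet been current. Stop if there is none. By connectivity, all of $T$ has then been revealed.

A \emph{state} $z$ is the history of an exploration up to some step. The initial states record only the first vertex. Let $B(z)$ be the set of revealed edges, let $u(z)$ be the current vertex if $z$ is not terminal, and put
\[
F_z=\sum_{T\text{ passing through }z}c(T)\chi_{T\setminus B(z)} .
\]
The initial state at $i$ gives $F_i$, and a terminal state gives a constant $c(T)$. For a non-terminal $z$, we have $F_z=\sum_{z'}\chi_{B(z')\setminus B(z)}F_{z'}$, where $z'$ runs over the successors of $z$. The sets $B(z')\setminus B(z)$ are distinct sets of edges at $u(z)$, and no $F_{z'}$ involves an edge at $u(z)$. Hence $E_{u(z)}F_z^2=\sum_{z'}F_{z'}^2$. Telescoping gives
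\begin{equation}\label{eq:tele}
F_i^2-s_i^2=\sum_{z\text{ non-terminal, started at }i}\Delta_{u(z)}(F_z^2).
\end{equation}

\emph{Step 2: moments.} Let $\mathbf F_u=(F_z)_{z:\,u(z)=u}$, and let
\[
I(S,u)=\sum_{T\supseteq S,\ u\in V(T)}c(T)^2 .
\]
Each $T$ containing $u$ passes through exactly one state with current vertex $u$. So, for both $f=\mathbf F_u$ and $f=\Delta_uF$, the inner sum in Lemma~\ref{le:hyp} is at most $I(S,u)$. Thus
\[
\max\{\E|\mathbf F_u|^r,\ \E|\Delta_uF|^r\}\le L_u:=(1+\theta)^{mr/2}\sum_S\nu^{|S|}I(S,u)^{1+\theta/2}.
\]
The numbers $c(T)^2$ form a relabeling-invariant probability distribution on graphs with at most $k$ vertices. Hence $I(S,u)\le(k/n)^{\max\{1,v(S)\}}$. Using this for the factor $I(S,u)^{\theta/2}$, we get
\[
\sum_uL_u\le\ee^{\theta mr/2}\,k\max_{T\in\mathcal C(a)}\sum_{S\subseteq T}\nu^{|S|}(k/n)^{\theta\max\{1,v(S)\}/2}.
\]
By \eqref{eq:dens}, a set $S$ with $j\ge2$ vertices contributes at most $3^{|S|}(k/n)^{\theta/2}(kn^{-\beta})^{\theta(j-1)/2}$ to the last sum. There are at most $k^j$ vertex sets of size $j$ in $T$, and each spans at most $\min\{m,j^2\}\le j\sqrt m$ edges. The sum is therefore at most
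\[
(k/n)^{\theta/2}\Big[1+\sum_{j\ge2}\big(k4^{\sqrt m}\big)^j(kn^{-\beta})^{\theta(j-1)/2}\Big]=(1+o(1))(k/n)^{\theta/2},
\]
since $k4^{\sqrt m}=n^{o(1)}$. Consequently,
\begin{equation}\label{eq:Lu}
\sum_uL_u\le2k^2n^{-\theta(1-ar)/2}\to0 .
\end{equation}

\emph{Step 3: characteristic functions.} Fix $t\in\mathbb R$ and put $g_i=\ee^{\ii tM_i}$. We use Lindeberg's replacement argument. Telescoping the numbers $\exp(-t^2\sum_{l\le i}s_l^2/2)\,\E g_i$ for $0\le i\le n$ gives
\[
\big|\E\ee^{\ii tF}-\ee^{-t^2/2}\big|\le\sum_i\big|\E\, g_i\big(\ee^{\ii tF_i}-\ee^{-t^2s_i^2/2}\big)\big|
\le\frac{t^2}2\sum_i\big|\E\, g_i(F_i^2-s_i^2)\big|+C_t\sum_i\E|F_i|^r .
\]
Here we used $\E g_iF_i=0$ and $s_i^4\le\E|F_i|^r$. Moreover, $\E|F_i|^r\le\E|\Delta_iF|^r\le L_i$. As $\Delta_u$ is self-adjoint, \eqref{eq:tele} implies
\[
\sum_i\big|\E\, g_i(F_i^2-s_i^2)\big|\le\sum_u\E\Big[\max_i|\Delta_ug_i|\,|\mathbf F_u|^2\Big].
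\]
Let $Y_u=\max_i|\Delta_uM_i|$. The sequence $\Delta_uM_i=E_1\cdots E_i\Delta_uF$ is a reverse martingale, so Doob's inequality gives $\E Y_u^r\le2^rL_u$. Further, $\Delta_ug_i=\Delta_u(g_i-\ee^{\ii tE_uM_i})$ and $|g_i-\ee^{\ii tE_uM_i}|\le2|t|^\theta Y_u^\theta$. Hence
\[
\max_i|\Delta_ug_i|\le2|t|^\theta\big(Y_u^\theta+E_uY_u^\theta\big).
\]
By H\"older's inequality with exponents $r/\theta$ and $r/2$, the term belonging to $u$ is at most $8|t|^\theta L_u$. Now \eqref{eq:Lu} gives $\E\ee^{\ii tF}\to\ee^{-t^2/2}$.

\medskip\noindent\emph{Part (b).} The example uses the mechanism by which the central limit theorem breaks down in the random energy model (Bovier et al., 2002). Fix $a'\in(1/2,a)$, and put
\[
b^2=\frac{a'\log n}{n-1},\qquad g_i=\prod_{e\ni i}(1+b\chi_e),\qquad Y=\sum_ig_i .
\]
The expansion of $Y$ consists of stars. Those with $j\ge2$ edges contribute $n\binom{n-1}jb^{2j}$ to the variance, and single edges contribute $2n(n-1)b^2$. So $\Var Y\sim n(1+b^2)^{n-1}=n^{1+a'+o(1)}$. Let $Y'$ collect the stars with at least $3$ and at most $a\log n$ edges. Concentration of the binomial distribution gives $\Var(Y-Y')=o(\Var Y)$.

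Fix $r\in(1,2)$ with $r>1/a'$. Since $|b\chi_e|\le b/\sigma\to0$, we have $g_i>0$ and $\E g_i^r=n^{a'r(r-1)/2+o(1)}$. Let $\tau=(n\E g_1^r)^{1/r}$, and split each $g_i$ according to whether $g_i\le\tau$. A non-empty edge set occurs in the expansions of at most two of the functions $g_i\mathbf 1\{g_i\le\tau\}$. Their sum therefore has variance at most $2n\tau^{2-r}\E g_1^r=2\tau^2$. The sum of the remaining parts has expectation at most $n\tau^{1-r}\E g_1^r=\tau$. Thus $\E|Y-\E Y|\le4\tau$, and
\[
\frac{\log(\tau/\sqrt{\Var Y})}{\log n}\to\frac1r+\frac{a'(r-1)}2-\frac{1+a'}2=\frac{2-r}2\Big(\frac1r-a'\Big)<0 .
\]
It follows that $Y'/\sqrt{\Var Y'}\to0$ in probability.

Let $Z$ be the centered two-star count, scaled to have variance $1$. It is orthogonal to $Y'$, and asymptotically standard normal by part (a). So $X_n=Z+Y'/\sqrt{\Var Y'}$ has variance $2$ and converges in distribution to $\mathcal N(0,1)$. Its bootstrap variance is consistent by Theorem~\ref{th:main}(c), as $\rho(p)=0$. \hfill$\square$

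\subsection*{Proof of Corollary~\ref{co:test}}

Let $c_1$ be the common coefficient of the single edges, so that $Nc_1^2\le s^2$. By \eqref{eq:mean} and the proof of Theorem~\ref{th:main}(a),
\[
\mu(q)-\mu(p)=c_1N(q-p)/\sigma+o(s),
\]
uniformly over $\gamma\le\Gamma$, for every fixed $\Gamma$. Take such a $q$ and the coupling $(G,G')$. The edge densities of both graphs equal $p+O_P(\sigma/n)$. Hence
\begin{align*}
\widehat X_n(G)&=X_n(G)-\mu(p)-c_1\textstyle\sum_e\chi_e(G)+o_P(s),\\
\widehat X_n(G')&=X_n(G')-\mu(q)-c_1\textstyle\sum_e\psi_e(G')+o_P(s).
\end{align*}
By the proof of Theorem~\ref{th:main}(a) and by \eqref{eq:couple}, the right-hand sides differ by $o_P(s)$, uniformly in $q$. This proves the first assertion.

The first line also shows that $\widehat X_n/s$ is tight. Along any subsequence on which it converges to a continuous law, the conditional distribution function of $|\widehat X_n^*|/s$ converges uniformly, in probability, to the limiting distribution function of $|\widehat X_n|/s$. The bootstrap $p$-value is therefore asymptotically uniform, which proves the second assertion. \hfill$\square$

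\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. \emph{Electron. J. Probab.} 23.
\item Beran, R. (1997). Diagnosing bootstrap success. \emph{Ann. Inst. Statist. Math.} 49, 1--24.
\item Bhattacharyya, S. and Bickel, P. J. (2015). Subsampling bootstrap of count features of networks. \emph{Ann. Statist.} 43, 2384--2411.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\item Bovier, A., Kurkova, I. and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.} 30, 605--651.
\item Brune, B., Flossdorf, J. and Jentsch, C. (2025). Goodness-of-fit testing based on graph functionals for homogeneous Erd\"os--R\'enyi graphs. \emph{Scand. J. Stat.}, doi:10.1111/sjos.12750. Section numbers refer to arXiv:2305.10380.
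\item Gao, C. and Lafferty, J. (2017). Testing network structure using relations between small subgraph probabilities. arXiv:1704.06742.
\item Green, A. and Shalizi, C. R. (2022). Bootstrapping exchangeable random graphs. \emph{Electron. J. Stat.} 16, 1058--1095.
\item Gr\"ubel, R. (2026). Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.
\item Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. \emph{Mem. Amer. Math. Soc.} 111, no.~534.
\item Janson, S., {\L}uczak, T. and Ruci\'nski, A. (2000). \emph{Random Graphs}. Wiley.
\item Kaur, G. and R\"ollin, A. (2021). Higher-order fluctuations in dense random graph models. \emph{Electron. J. Probab.} 26.
\item Keevash, P., Lifshitz, N., Long, E. and Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37, 245--279.
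\item Keller, N., Lifshitz, N. and Marcus, O. (2023). Sharp hypercontractivity for global functions. arXiv:2307.01356.
\item Levin, K. and Levina, E. (2019). Bootstrapping networks with latent space structure. arXiv:1907.10821.
\item Ouadah, S., Robin, S. and Latouche, P. (2020). Degree-based goodness-of-fit tests for heterogeneous random graph models: independent and exchangeable cases. \emph{Scand. J. Stat.} 47, 156--181.
\item Shao, Z. and Le, C. M. (2024). Parametric bootstrap for fixed edge-probability network models. arXiv:2402.01866.
\end{list}

\end{document}
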